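\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Y}{\mathbb Y}
\newcommand{\ball}[2]{\mathrm{B}(#1,#2)}
\newcommand{\Sol}{\mathcal{S}ol(F,C)}
\newcommand{\dist}[2]{\operatorname{dist}(#1,#2)}
\newcommand{\exc}[2]{\operatorname{exc}(#1,#2)}
\newcommand{\incr}[2]{\operatorname{inc}(#1;#2)}
\newcommand{\lip}[2]{\operatorname{lip}(#1;#2)}

\title{On generalized equations with metrically $C$-increasing mappings:
a one-step proof of solvability and error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

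\maketitle

\begin{abstract}
A theorem of Uderzo gives solvability and a global error bound for the
inclusion $F(x)\subseteq C$, where $C$ is a closed, convex cone and $F$ is a
lower semicontinuous, metrically $C$-increasing mapping on a complete metric
space. Its known proofs rest on the Ekeland variational principle or on an
equivalent statement. This note shows that a single application of the
definition of metric $C$-increase, with a suitable radius, already produces a
solution within the required distance. The proof uses only elementary
properties of the distance from a cone, and it needs neither completeness nor
semicontinuity. The same assumptions are removed from the local error bound
and from the related exact penalization theorem.
\end{abstract}


\section{Introduction}

In variational analysis, a solution is often obtained by showing that every
non-solution can be slightly improved, and then appealing to completeness
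through an iteration or a variational principle. This scheme has been applied
to generalized equations of the form
\begin{equation}
  \text{find $x\in X$ such that } F(x)\subseteq C, \tag{GE}
\end{equation}
which model robust cone constraints, semi-infinite inequality systems and
ideal efficiency in vector optimization. Here $F:X\rightrightarrows\Y$ acts
from a metric space into a real normed space, and $C\subseteq\Y$ is a
nonempty, closed, convex cone. The solution set is
\[
  \Sol=\{x\in X:\ F(x)\subseteq C\},
\]
and the violation of the inclusion at $x$ is measured by the excess
$\exc{F(x)}{C}$ of $F(x)$ over $C$.

Error bounds for (GE) were studied under convexity assumptions in
\cite{Cast99}. Uderzo \cite{Uder19} introduced instead the property of metric
$C$-increase, together with its exact bound $\incr{F}{X}>1$. His main result
\cite[Theorem 4.2]{Uder19}, in which the excess is treated as a finite
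quantity, reads as follows. If $X$ is complete and $F$ is lower semicontinuous
and metrically $C$-increasing on $X$, then $\Sol\ne\varnothing$ and
\begin{equation}\label{in:global}
  \dist{x}{\Sol}\le\frac{\exc{F(x)}{C}}{\incr{F}{X}-1},
  \quad\forall x\in X.
\end{equation}
The proof is based on the Ekeland variational principle \cite{Ekel74}, as are
those of the local versions \cite[Theorem 4.3]{Uder19} and
\cite[Theorem 3.1]{Uder18}. The shortest earlier argument known to the present
writer is that of \cite[Proposition 3.1]{Uder24}. It verifies a Caristi-type
condition and then invokes an equivalent form of the same principle.

The approach taken here starts from the fact that metric $C$-increase, with a
constant $a>1$, supplies a point $u$ within distance $r$ of $x$ for
\emph{every} $r>0$. One may therefore take as $r$ the very distance that is to
be established, namely
\[
  r=\frac{\exc{F(x)}{C}}{a-1}.
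\]
For this radius, the defining inclusion places the $ar$-enlargement of $F(u)$
inside the $ar$-enlargement of $C$. Cancelling the enlargements gives
$F(u)\subseteq C$. Since the solution is reached in one step, completeness and
semicontinuity play no role.

Section 2 fixes the notation and proves the cancellation lemma. Section 3
recalls metric $C$-increase and gives some examples. Section 4 contains the
global and the local error bound and a comparison with the earlier proofs.
Section 5 treats exact penalization. The whole proof of the main theorem
consists of Remark \ref{rem:p}, Lemma \ref{lem:cancel} and the few lines
following the statement of Theorem \ref{thm:global}.


\section{Technical preliminaries}

For a point $x$ and a subset $S$ of a metric space, let
$\dist{x}{S}=\inf_{z\in S}d(x,z)$, with $\dist{x}{\varnothing}=+\infty$. The
set $\ball{S}{r}=\{x:\ \dist{x}{S}\le r\}$ is the $r$-enlargement of $S$, and
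$\ball{x}{r}=\ball{\{x\}}{r}$ is a closed ball. From now on, $(X,d)$ is an
arbitrary metric space, $(\Y,\|\cdot\|)$ is a real normed space and
$C\subseteq\Y$ is a nonempty, closed, convex cone. For $y\in\Y$ and
$S\subseteq\Y$, put
\[
  p(y)=\dist{y}{C},\qquad \exc{S}{C}=\sup_{y\in S}p(y)\in[0,+\infty],
\]
with $\exc{\varnothing}{C}=0$. Values of set-valued mappings are not required
to be closed. A quotient is read as $+\infty$ if its numerator is infinite,
and as $0$ if only its denominator is infinite.

\begin{remark}\label{rem:p}
For all $y,z\in\Y$, $c\in C$ and $t>0$, one has:

(i) $p(y)=0$ if and only if $y\in C$, because $C$ is closed;

(ii) $p(ty)=tp(y)$, because $tC=C$;

(iii) $p(y+c)\le p(y)$, because $C+c\subseteq C$;

(iv) $p(z)\le p(y)+\|z-y\|$, by the triangle inequality.
\end{remark}

The next lemma is a variant of R{\aa}dstr\"om's cancellation law
\cite{Rads52} (see \cite{DurFlo23} for conic versions). Its statement is not
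claimed as new, as it also follows from the formulae for the excess in
\cite[Section 2]{Uder19}. The direct proof below uses none of these results.

\begin{lemma}\label{lem:cancel}
Let $S,T\subseteq\Y$, with $\exc{S}{C}<+\infty$. Let $r>0$ and
$s=\exc{S}{C}+r$. If $\ball{T}{s}\subseteq\ball{S+C}{r}$, then $T\subseteq C$.
\end{lemma}

\begin{proof}
By Remark \ref{rem:p}(iii), $p\le\exc{S}{C}$ on $S+C$. Hence, by (iv),
$p\le s$ on $\ball{S+C}{r}$, and in particular on $\ball{T}{s}$.

Suppose that some $y\in T$ lies outside $C$. Then $p(y)>0$ by (i), so there is
a real $t>0$ with
\[
  tp(y)<s<(t+1)p(y).
\]
By (ii), $p(ty)<s$, so $\|ty-c\|<s$ for some $c\in C$. The point $z=y+(ty-c)$
thus belongs to $\ball{T}{s}$, whereas (iii) and (ii) give
\[
  p(z)\ge p(z+c)=(t+1)p(y)>s.
\]
This is a contradiction.
\end{proof}


\section{Metrically $C$-increasing mappings}

The following notions are those of \cite[Definition 3.1]{Uder19}.

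\begin{definition}\label{def:inc}
Given $F:X\rightrightarrows\Y$, $x\in X$, $r>0$ and $a>1$, consider the
condition
\begin{equation}\label{in:inc}
  \exists u\in\ball{x}{r}:\quad \ball{F(u)}{ar}\subseteq\ball{F(x)+C}{r}.
\end{equation}

(i) $F$ is \emph{metrically $C$-increasing on $X$} if, for some $a>1$,
condition \eqref{in:inc} holds for all $x\in X$ and all $r>0$. The supremum of
such constants $a$ is denoted by $\incr{F}{X}$.

(ii) $F$ is \emph{metrically $C$-increasing around $\bar x$} if, for some
$a>1$, there is $\delta>0$ such that \eqref{in:inc} holds for all
$x\in\ball{\bar x}{\delta}$ and all $r\in(0,\delta)$. The supremum of such
constants $a$ is denoted by $\incr{F}{\bar x}$.
\end{definition}

Lowering $a$ shrinks the left side of the inclusion in \eqref{in:inc}. So in
both cases every $a$ strictly between $1$ and the supremum has the stated
property.

\begin{example}\label{ex:scalar}
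Let $\Y=\R$, $C=(-\infty,0]$ and $F(x)=\{f(x)\}$, where $f:X\to\R$. Then
$\exc{F(x)}{C}=\max\{f(x),0\}$, and the inclusion in \eqref{in:inc} amounts to
\[
  f(u)\le f(x)-(a-1)r.
\]

(i) If $X=\R$ and $f(x)=\kappa x$, with $\kappa>0$, the best choice is
$u=x-r$, and $\incr{F}{X}=1+\kappa$. As $\Sol=(-\infty,0]$, equality holds in
\eqref{in:global} at every point.

(ii) Let $X=\Q$ and $f(x)=x+\lfloor x\rfloor$. For $a\in(1,2)$, any rational
$u\in[x-r,\,x-(a-1)r]$ satisfies \eqref{in:inc}. Thus $F$ is metrically
$C$-increasing on an incomplete space, although neither $F$ nor its excess over
$C$ is lower semicontinuous at $x=1$.

(iii) Let $X=(0,+\infty)$ and $f(x)=x$. Condition \eqref{in:inc} holds with
$a=2$ and $u=x-r$ as long as $r<x$. Here $\Sol=\varnothing$.
\end{example}


\section{Solvability and error bounds}

The next statement contains \cite[Theorem 4.2]{Uder19}, with the same constant
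and without the assumptions of completeness and lower semicontinuity.

\begin{theorem}[Solvability and global error bound]\label{thm:global}
Let $F:X\rightrightarrows\Y$ be such that:

(i) $\exc{F(x)}{C}$ is finite for at least one $x\in X$;

(ii) $F$ is metrically $C$-increasing on $X$.

\noindent Then $\Sol\ne\varnothing$ and
\[
  \dist{x}{\Sol}\le\frac{\exc{F(x)}{C}}{\incr{F}{X}-1},
  \quad\forall x\in X.
\]
\end{theorem}

\begin{proof}
The estimate is trivial where the excess is infinite, so take any $x$ at which
it is finite. By (i), there is such a point. If $\exc{F(x)}{C}=0$, then $x$ is
itself a solution. Otherwise, let $a\in(1,\incr{F}{X})$ and set
\[
  r=\frac{\exc{F(x)}{C}}{a-1},
  \qquad\text{so that}\qquad ar=\exc{F(x)}{C}+r.
\]
By (ii), there is $u\in\ball{x}{r}$ with
$\ball{F(u)}{ar}\subseteq\ball{F(x)+C}{r}$. Lemma \ref{lem:cancel}, with
$S=F(x)$, $T=F(u)$ and $s=ar$, yields $F(u)\subseteq C$. Hence $u\in\Sol$ and
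\[
  \dist{x}{\Sol}\le d(x,u)\le\frac{\exc{F(x)}{C}}{a-1}.
\]
It remains to let $a$ increase to $\incr{F}{X}$.
\end{proof}

\begin{remark}
Hypothesis (i) entails no loss with respect to \cite[Theorem 4.2]{Uder19}. It
is not listed there, but the proof takes the excess to be a function from $X$
into $[0,+\infty)$. Uderzo later made the requirement explicit in
\cite[Section 2]{Uder21} and \cite[Proposition 3.1]{Uder24}. It is necessary
for solvability, since the excess vanishes at a solution. Nor does it follow
from the other assumptions: if $C\ne\Y$, the constant mapping $F\equiv\Y$ is
lower semicontinuous and metrically $C$-increasing on any $X$, and (GE) has no
solution.
\end{remark}

By Example \ref{ex:scalar}(i), the constant in Theorem \ref{thm:global} is
sharp. By Example \ref{ex:scalar}(ii), the theorem covers problems that the
original statement does not.

The difference from the earlier proofs lies in the choice of the radius. In
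\cite{Uder19}, condition \eqref{in:inc} is applied at a point $x$ given by the
Ekeland principle, with $r=\exc{F(x)}{C}$. In \cite{Uder24}, it is applied with
$r$ so small that $u$ is certainly not a solution. Both arguments use
\eqref{in:inc} as a descent condition, and therefore need:
\begin{itemize}
\item the identity $\exc{\ball{S}{r}}{C}=\exc{S}{C}+r$ for $S\not\subseteq C$
      \cite[Lemmas 2.1 and 2.2]{Uder19}, to quantify the descent;
\item a verification that $u\ne x$;
\item the lower semicontinuity of the excess \cite[Lemma 2.3]{Uder19};
\item a variational principle on a complete space.
\end{itemize}
In the proof above, Lemma \ref{lem:cancel} replaces the first ingredient, and
the other three disappear. A hint of this shortcut is present in
\cite{Uder19}, where the case $a>2$ is dismissed before the Ekeland inequality
is used.

It should be stressed that \cite[Proposition 3.1]{Uder24} works under a weaker
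increase property, in which \eqref{in:inc} is required only for $r$ below a
threshold depending on $x$. Theorem \ref{thm:global} does not supersede that
result. Under the weaker property completeness cannot be dropped, as Example
\ref{ex:scalar}(iii) shows.

In Definition \ref{def:inc}(ii) the radii are restricted too, but this causes
no difficulty near a known solution: whenever the required radius is too large,
that solution is already close enough. One thus obtains
\cite[Theorem 4.3]{Uder19} without completeness, without either of its
semicontinuity assumptions, and on an explicit neighbourhood.

\begin{theorem}[Local error bound]\label{thm:local}
Let $F:X\rightrightarrows\Y$ be metrically $C$-increasing around
$\bar x\in\Sol$. Let $a\in(1,\incr{F}{\bar x})$, and let $\delta>0$ correspond
to $a$ as in Definition \ref{def:inc}(ii). Then for every
$x\in\ball{\bar x}{\delta}$ there is $u\in\Sol$ such that
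\[
  \dist{x}{\Sol}\le d(x,u)\le\frac{\exc{F(x)}{C}}{a-1}.
\]
\end{theorem}

\begin{proof}
Set $r=\exc{F(x)}{C}/(a-1)\in[0,+\infty]$. If $r=0$, take $u=x$. If
$r\ge\delta$, take $u=\bar x$. If $0<r<\delta$, take the point
$u\in\ball{x}{r}$ given by \eqref{in:inc}. Since $ar=\exc{F(x)}{C}+r$, it is a
solution by Lemma \ref{lem:cancel}.
\end{proof}


\section{An application to optimization}

Given $\varphi:X\to\R$, consider the problem
\begin{equation}
  \min\varphi(x)\qquad\text{subject to}\qquad F(x)\subseteq C,
  \tag{$\mathcal P$}
\end{equation}
and the penalty functions
$\varphi_\lambda(x)=\varphi(x)+\lambda\exc{F(x)}{C}$, with $\lambda>0$. Let
$\lip{\varphi}{\bar x}$ be the infimum of the Lipschitz constants of $\varphi$
on neighbourhoods of $\bar x$. Combined with the classical penalization
argument (cf.\ \cite[Proposition 2.4.3]{Clar83}), Theorem \ref{thm:local}
removes completeness and semicontinuity from \cite[Theorem 5.2]{Uder19} as
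well.

\begin{theorem}[Exact penalization]
Let $\bar x\in\Sol$ be a local solution to $(\mathcal P)$ such that:

(i) $\varphi$ is Lipschitz on a neighbourhood of $\bar x$;

(ii) $F$ is metrically $C$-increasing around $\bar x$.

\noindent Then $\bar x$ is an unconstrained local minimizer of
$\varphi_\lambda$ whenever
\[
  \lambda>\frac{\lip{\varphi}{\bar x}}{\incr{F}{\bar x}-1}.
\]
\end{theorem}

\begin{proof}
Choose $\beta>\lip{\varphi}{\bar x}$ and $a\in(1,\incr{F}{\bar x})$ with
$\beta/(a-1)\le\lambda$. Take $\delta$ as in Theorem \ref{thm:local}, reduced
so that $\varphi$ is $\beta$-Lipschitz on $\ball{\bar x}{\delta}$ and $\bar x$
minimizes $\varphi$ on $\Sol\cap\ball{\bar x}{\delta}$.

For $x\in\ball{\bar x}{\delta/2}$, let $u$ be the solution given by that
theorem. Replacing $u$ with $\bar x$ if the latter is closer to $x$, one may
assume that $d(x,u)\le\delta/2$, whence $u\in\ball{\bar x}{\delta}$. Therefore
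\[
  \varphi_\lambda(\bar x)=\varphi(\bar x)\le\varphi(u)
  \le\varphi(x)+\beta d(x,u)
  \le\varphi(x)+\frac{\beta}{a-1}\exc{F(x)}{C}
  \le\varphi_\lambda(x). \qedhere
\]
\end{proof}


\end{document}
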